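# A DIRECT PROOF OF SACH'S OPTIMALITY CONDITIONS FOR DISCRETE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Consider a system whose states, taken in a finite-dimensional space $X$, are linked by the inclusions

$$x_{k+1}\in F_k(x_k),\qquad k=0,1,\ldots,N-1,$$

and whose trajectories are charged a terminal cost $g(x_N)$. Sach [1, Theorem 3.1] showed that an optimal trajectory satisfies an adjoint inclusion and a minimum condition. He assumed that the $F_k$ are continuous with nonempty closed convex values near the trajectory, that $g$ has an everywhere defined epi-derivative, and that the linearized system is nondegenerate. No Lipschitz condition is imposed, and the derivatives may be chosen freely. This note gives a short proof of that theorem.

The theorem descends from the Support Principle of Boltianskii [2]. Its proof in [1] turns the system into one inclusion in a product space and applies a general theorem on the tangent directions to the solution set of an inclusion, for whose proof the reader is sent to an analogous argument in [3]. There follow a separation, two applications of a theorem on inconsistent convex systems, and four rules for returning from the product space. We know of no other earlier proof under these hypotheses. Related conditions have been obtained by Pang [4] for Lipschitzian inclusions, from the chain rule for coderivatives, and by Shvartsman [5] for nonsmooth control systems, from a multiplier rule and a chain rule.

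Our proof uses only the definitions and one separation of convex sets. Since the endpoint is free, a trajectory can be varied one step at a time, so there is no inclusion to be solved. Each step consists in taking a convex combination of two points of $F_k(x)$.

The ingredients are not new. Linearizing an inclusion by a convex process, enlarged by the directions tangent to the value of the map, is the method of Frankowska [6] for Lipschitzian differential inclusions. Linearized discrete inclusions were used by Tuan and Ishizuka [7] and by Cernea [8], whose work is the closest to ours in method. The convex combination argument is known for Lipschitzian convex-valued maps [9, Section 5.2], and the passage from one step to the next is the chain rule for derivatives of the kind studied by Penot [10]. The separation is the usual one of convex programming. What we add is the observation that these devices need no Lipschitz condition here and suffice for the whole of Sach's theorem.

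Section 1 collects the definitions, Section 2 states the theorem, and Section 3 proves it. Section 4, which is not needed for the main proof, adapts the argument to locally Lipschitzian data with convex values in a normed space and so recovers Theorem 5.1 of [1] as well.

## § 1. DERIVATIVES AND THEIR ADJOINTS

Let $X$ and $Y$ be real normed spaces with continuous duals $X^*$ and $Y^*$. We write $d(y,Q)$ for the distance from a point to a set. For a map $T:X\to 2^Y$ we put $\operatorname{dom}T=\{x:T(x)\ne\emptyset\}$ and $\operatorname{graph}T=\{(x,y):y\in T(x)\}$. The notions below are those of [1], written with distances. We need them only at interior points of the domain.

**DEFINITION 1.1.** *Let $\bar x\in\operatorname{int}\operatorname{dom}T$ and $\bar y\in T(\bar x)$. A map $t:X\to2^Y$ with nonempty convex graph is a* derivative *of $T$ at $(\bar x,\bar y)$ if, for every $(v,w)\in\operatorname{graph}t$,*

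$$\lim_{\varepsilon\downarrow0,\ v'\to v}\ \frac{d\big(\bar y+\varepsilon w,\ T(\bar x+\varepsilon v')\big)}{\varepsilon}=0. \tag{1.1}$$

*Its* adjoint *is*

$$t^*(y^*)=\{x^*\in X^*:\ \langle x^*,v\rangle\le\langle y^*,w\rangle\ \text{ for all }(v,w)\in\operatorname{graph}t\}.$$

Functions of $\varepsilon$ will be defined for small $\varepsilon>0$ and need not be continuous. If $w\in t(v)$ and $x(\varepsilon)=\bar x+\varepsilon v+o(\varepsilon)$, then by (1.1) we can select

$$y(\varepsilon)\in T(x(\varepsilon))\quad\text{with}\quad y(\varepsilon)=\bar y+\varepsilon w+o(\varepsilon). \tag{1.2}$$

**DEFINITION 1.2.** *An* epi-derivative *of $g:X\to R$ at $\bar x$ is a derivative $t_g$ of the map $x\mapsto[g(x),+\infty)$ at $(\bar x,g(\bar x))$. The associated* generalized gradient *is*

$$\partial g(\bar x)=\{x^*\in X^*:\ \langle x^*,v\rangle\le\mu\ \text{ for all }(v,\mu)\in\operatorname{graph}t_g\}.$$

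For $\mu\in t_g(v)$ and $x(\varepsilon)=\bar x+\varepsilon v+o(\varepsilon)$, property (1.2) reads

$$g(x(\varepsilon))\le g(\bar x)+\varepsilon\mu+o(\varepsilon). \tag{1.3}$$

*Remark 1.1.* As in [1, Remark 3.1], the graphs of all derivatives are taken to be cones, that is, stable under multiplication by positive numbers. This costs nothing: passing to the generated cone preserves (1.1) and the hypotheses below, and changes neither $t^*$ nor $\partial g$. The cones need not be closed or contain the origin.

## § 2. OPTIMALITY CONDITIONS FOR A DISCRETE INCLUSION

Given $g:X\to R$ and $F_k:X\to2^X$, let $(\bar x_0,\ldots,\bar x_N)$ be a solution of the problem

$$\min\{g(x_N):\ x_{k+1}\in F_k(x_k),\ k=0,1,\ldots,N-1\}. \tag{2.1}$$

We make the following assumptions.

**a.** For each $k$, the set $F_k(x)$ is nonempty and convex for all $x$ near $\bar x_k$, and $d(a,F_k(x))\to0$ as $x\to\bar x_k$ for every $a\in F_k(\bar x_k)$.

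**b.** An epi-derivative $t_g$ of $g$ at $\bar x_N$ and derivatives $t_k$ of $F_k$ at $(\bar x_k,\bar x_{k+1})$ are given, and they satisfy:

**b1.** $\operatorname{dom}t_g=X$.

**b2.** (Nondegeneracy.) For all $(\xi_0,\ldots,\xi_{N-1})$ in some neighbourhood of $0\in X^N$, there is a solution $(v_0,\ldots,v_N)$ of

$$v_{k+1}\in F_k(\bar x_k)-\bar x_{k+1}+t_k(v_k)+\xi_k,\qquad k=0,1,\ldots,N-1.$$

**THEOREM 2.1.** *If $\dim X<\infty$ and assumptions* a *and* b *hold, then there are $x_0^*,\ldots,x_N^*\in X^*$ such that*

$$x_k^*\in t_k^*(x_{k+1}^*),\qquad k=0,1,\ldots,N-1, \tag{2.2}$$

$$x_N^*\in\partial g(\bar x_N), \tag{2.3}$$

$$x_0^*=0, \tag{2.4}$$

$$\langle x_{k+1}^*,\bar x_{k+1}\rangle=\min_{x\in F_k(\bar x_k)}\langle x_{k+1}^*,x\rangle,\qquad k=0,1,\ldots,N-1. \tag{2.5}$$

*Remark 2.1.* Assumption b and the conclusion are exactly those of [1, Theorem 3.1]. In place of a, that theorem requires $F_k$ to be upper and lower semicontinuous near $\bar x_k$, with nonempty closed convex values. This implies a, so Theorem 2.1 contains Sach's theorem.

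## § 3. PROOF OF THEOREM 2.1

Replace $F_k(x)$ by $F_k(\bar x_k+x)-\bar x_{k+1}$ and $g(x)$ by $g(\bar x_N+x)-g(\bar x_N)$. The derivatives are unchanged, and now $\bar x_k=0$, $0\in F_k(0)$ and $g(0)=0$.

Let the variables

$$(v_k,w_k)\in\operatorname{graph}t_k,\quad a_k\in F_k(0)\quad(0\le k<N),\qquad (v_N,\mu)\in\operatorname{graph}t_g \tag{3.1}$$

range independently, and let $C\subset X^N\times R$ be the set of all resulting points

$$(\xi,\mu)=(\xi_0,\ldots,\xi_{N-1},\mu),\qquad \xi_k=v_{k+1}-w_k-a_k.$$

As a linear image of a product of nonempty convex sets, $C$ is nonempty and convex.

**Step 1.** *If $(0,\mu)\in C$, then $\mu\ge0$.*

Take data (3.1) with $v_{k+1}=w_k+a_k$ for all $k$. Starting from $x_0(\varepsilon)=\varepsilon v_0$, we build a trajectory with $x_k(\varepsilon)=\varepsilon v_k+o(\varepsilon)$. Suppose that $x_k(\varepsilon)$ has been found. By (1.2) and assumption a, the convex set $F_k(x_k(\varepsilon))$ contains points $y(\varepsilon)=\varepsilon w_k+o(\varepsilon)$ and $z(\varepsilon)=a_k+o(1)$. It therefore contains

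$$(1-\varepsilon)\,y(\varepsilon)+\varepsilon\,z(\varepsilon)=\varepsilon(w_k+a_k)+o(\varepsilon), \tag{3.2}$$

and we take this point for $x_{k+1}(\varepsilon)$. After $N$ steps, optimality and (1.3) give

$$0\le g(x_N(\varepsilon))\le\varepsilon\mu+o(\varepsilon),$$

so $\mu\ge0$.

**Step 2.** *There are $x_1^*,\ldots,x_N^*\in X^*$ such that*

$$\mu-\sum_{k=0}^{N-1}\langle x_{k+1}^*,\xi_k\rangle\ge0\qquad\text{for all }(\xi,\mu)\in C. \tag{3.3}$$

Two disjoint nonempty convex sets in a finite-dimensional space can be separated, in the non-strict sense, by a nonzero linear functional [11, Theorem 11.3]. By Step 1 this applies to $C$ and the ray $\{0\}\times(-\infty,0)$. We obtain a nonzero functional

$$\ell(\xi,\mu)=\lambda\mu-\sum_{k=0}^{N-1}\langle x_{k+1}^*,\xi_k\rangle$$

such that $\ell\ge\lambda r$ on $C$ for every $r<0$. Hence $\lambda\ge0$, and $\ell\ge0$ on $C$. By b1 and b2, the projection of $C$ on $X^N$ is a neighbourhood of the origin. If $\lambda$ were zero, $\ell$ would be a linear function of $\xi$ that is nonnegative near the origin, and so would vanish identically. Thus $\lambda>0$, and division by $\lambda$ gives (3.3).

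**Step 3.** *Inequality (3.3) implies the conclusion.*

Set $x_0^*=0$ and substitute $\xi_k=v_{k+1}-w_k-a_k$ in (3.3). For all data (3.1) we get

$$\big[\mu-\langle x_N^*,v_N\rangle\big]+\sum_{k=0}^{N-1}\big[\langle x_{k+1}^*,w_k\rangle-\langle x_k^*,v_k\rangle\big]+\sum_{k=0}^{N-1}\big[\langle x_{k+1}^*,a_k\rangle\big]\ \ge\ 0.$$

The $2N+1$ brackets depend on separate variables. Each can be made arbitrarily close to zero, because the graphs are cones and $0\in F_k(0)$. Fixing one bracket and letting the others tend to zero, we see that every bracket is nonnegative. For the three kinds of bracket this says, in order, that (2.3), (2.2) and (2.5) hold. Q.E.D.

## § 4. CASE OF LIPSCHITZIAN DATA IN A NORMED SPACE

For Lipschitzian data, Step 1 can be made quantitative. This makes b1, b2 and the finite dimension unnecessary.

**THEOREM 4.1.** *Let $X$ be a normed space and $(\bar x_0,\ldots,\bar x_N)$ a solution of (2.1). Suppose that $g$ is Lipschitzian near $\bar x_N$ and that, near $\bar x_k$, each $F_k$ has nonempty convex values and is Lipschitzian for the Hausdorff distance. Then, for any epi-derivative $t_g$ at $\bar x_N$ and any derivatives $t_k$ at $(\bar x_k,\bar x_{k+1})$, there are $x_0^*,\ldots,x_N^*\in X^*$ satisfying (2.2)–(2.5).*

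*Proof.* Assumption a holds. Normalize and define $C$ as in Section 3, and let $L\ge1$ be a common Lipschitz constant. Take $(\xi,\mu)\in C$ with corresponding data (3.1). Put $e_0=0$ and $e_{k+1}=Le_k+\|\xi_k\|$. Starting from $x_0(\varepsilon)=\varepsilon v_0$, we build a trajectory with

$$\|x_k(\varepsilon)-\varepsilon v_k\|\le\varepsilon e_k+o(\varepsilon).$$

Suppose that $x_k(\varepsilon)$ has been found. The construction (3.2), carried out at $\varepsilon v_k$, gives a point of $F_k(\varepsilon v_k)$ of the form $\varepsilon(v_{k+1}-\xi_k)+o(\varepsilon)$. Choose $x_{k+1}(\varepsilon)\in F_k(x_k(\varepsilon))$ within $L\|x_k(\varepsilon)-\varepsilon v_k\|+\varepsilon^2$ of that point. It satisfies the required estimate. By optimality and (1.3),

$$0\le g(x_N(\varepsilon))\le g(\varepsilon v_N)+L\|x_N(\varepsilon)-\varepsilon v_N\|\le\varepsilon(\mu+Le_N)+o(\varepsilon).$$

Since $Le_N\le L^N\sum_k\|\xi_k\|$, the set $C$ does not meet the open convex cone

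$$K=\Big\{(\xi,\mu):\ \mu<-L^N\sum_k\|\xi_k\|\Big\}.$$

The Hahn–Banach separation theorem for two disjoint nonempty convex sets, one of them open [12, Theorem 3.4], gives a continuous linear functional $\ell$ and a number $c$ with $\ell<c$ on $K$ and $\ell\ge c$ on $C$. As $K$ is an open cone, $c\ge0$ and $\ell<0$ on $K$. Now $(0,-1)\in K$, so $\ell(0,1)>0$. Dividing $\ell$ by this number gives (3.3), and Step 3 applies unchanged. Q.E.D.

*Remark 4.1.* Theorem 5.1 of [1] is the case where $X$ is a Banach space, the values of $F_k$ are closed, $\operatorname{graph}t_k$ is the Clarke tangent cone to $\operatorname{graph}F_k$ at $(\bar x_k,\bar x_{k+1})$, and $\partial g$ is the Clarke generalized gradient. We check that these choices are admissible, using the facts that the Clarke tangent cone is a convex cone and that the Clarke directional derivative $g^0(\bar x_N;\cdot)$ is sublinear [13, Chapter 2].

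If $(v,w)$ lies in the tangent cone, there are $(v_\varepsilon,w_\varepsilon)\to(v,w)$ with $\bar x_{k+1}+\varepsilon w_\varepsilon\in F_k(\bar x_k+\varepsilon v_\varepsilon)$. The quotient in (1.1) is then at most $\|w-w_\varepsilon\|+L\|v'-v_\varepsilon\|$, so $t_k$ is a derivative. Similarly,

$$g(\bar x_N+\varepsilon v')-g(\bar x_N)\le\varepsilon g^0(\bar x_N;v)+\varepsilon L\|v'-v\|+o(\varepsilon).$$

Hence $t_g(v)=[g^0(\bar x_N;v),+\infty)$ is an epi-derivative, and its generalized gradient is by definition that of Clarke.
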